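\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\ball}{\mathbb B}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}

\title{\bfseries Pair Monotonicity Forces Convexity in Minimization Problems}
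\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Pair monotonicity asks that an operator be monotone relative to an auxiliary mapping, the kernel. It has been proposed as a way to apply splitting algorithms to nonconvex constrained minimization. We ask which nonconvex minimization problems admit a kernel, and show that under mild nondegeneracy conditions none does. In $\R^n$, a lower semicontinuous function with bounded domain is convex as soon as its subdifferential forms a monotone pair with a continuous injective mapping. For unbounded domains the same holds if the set of minimizers is nonempty and bounded and the kernel is onto or satisfies the usual range condition. Examples show that these hypotheses cannot be dropped. We prove analogous results in Hilbert spaces, and show that a singular linear kernel splits a coercive function on $\R^n$ into a convex term and an independent term in variables that the kernel ignores.
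\end{abstract}

\paragraph{Keywords:} Pair monotonicity, convexity criteria, subdifferential, nonconvex programming, invariance of domain.

\paragraph{Mathematics Subject Classification (MSC 2020):} 49J52, 49J53, 47H05, 26B25.

\section{Introduction}

We study the minimization problem
\begin{equation}\label{pb}
\min_{x\in\HH}\varphi(x),
\end{equation}
where $\varphi:\HH\to\R\cup\{+\infty\}$ is a proper lower semicontinuous (lsc) function on a real Hilbert space, through its first-order condition
\begin{equation}\label{incl}
0\in F(x).
\end{equation}
Here $F$ is a subdifferential of $\varphi$ or an upper estimate of one. The main cases are the constrained problem $\varphi=f+I_C$, with $F=\partial f+N_C$, and the composite problem $\varphi=f+g$, with $F=\nabla f+\partial g$.

By a theorem of Poliquin \cite{Pol} and of Correa, Jofr\'e and Thibault \cite{CJT}, $F$ can be monotone only if $\varphi$ is convex. \emph{Pair monotonicity}, due to Adly, Cojocaru and Le \cite{acl}, is a weaker requirement. It asks for a mapping $v:\HH\to\HH$, which we call a \emph{kernel}, such that
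\begin{equation}\label{pair}
\langle p-q,v(x)-v(y)\rangle\ge0\qquad\text{whenever }p\in F(x),\ q\in F(y).
\end{equation}
This property supports proximal point methods \cite{LDT,LMT}. Recently, Le, Mazgouri and Th\'era \cite{src} obtained forward--backward and Tseng methods for $0\in A(x)+B(x)$ when $A$ and $B$ have a common kernel. They motivate this hypothesis by the prospect of a common kernel for $\partial f$ and $N_C$ with $f$ nonconvex, and they list nonconvex constrained optimization among the future applications. Their two examples, however, involve nonsymmetric matrices and do not come from minimization problems. This raises a question that, to our knowledge, has not been considered:
\begin{center}
\emph{Which nonconvex minimization problems admit a kernel?}
\end{center}
Some restriction on $v$ is needed, since $v=0$ is always a kernel, and so is $v=\nabla\varphi$ when $\varphi$ is smooth. We treat injective kernels and linear kernels, which are the two kinds that yield convergence of the iterates in \cite{src}.

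The closest earlier results deduce \emph{strict} convexity from injectivity of the gradient. Ball \cite{Ball} proved that a $C^1$ function on an open convex subset of $\R^n$ is strictly convex if its gradient is locally injective and its graph has a local supporting hyperplane at one point; see \cite{GT} for a new proof and for extensions to saddle points. Griewank, Jongen and Kwong \cite{GJK} obtained a counterpart for Lipschitz functions on bounded level sets. Ball's theorem already answers our question for strongly monotone pairs when $\varphi\in C^1(\R^n)$ has a local minimizer. A second type of criterion, due to Saint Raymond \cite{SR} and extended in \cite{CHP}, assumes that the linear perturbations of $\varphi$ have convex sets of minimizers.

Neither hypothesis is available for a general monotone pair. The operator $F$ may be far from injective, and \eqref{pair} shows at best that the \emph{image under $v$} of a critical set is convex. It is not even clear that $\varphi$ is constant on its critical set, since a $C^1$ function can vary along an arc of critical points \cite{Whitney}.

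Our first result overcomes this difficulty in $\R^n$ for lsc functions and continuous injective kernels; see Theorem~\ref{thm1}. It implies that if $C$ is compact and $\partial f$ and $N_C$ have such a kernel in common, then $f$ is convex on $C$. If the kernel is also onto, for instance an invertible matrix, and $f$ is $C^1$, then a single strict local minimizer forces $f$ to be convex on $C$, whether or not $C$ is bounded (Corollary~\ref{cor1}). The key step combines \eqref{pair} with invariance of domain to show that the minimizers fill the whole critical set.

We then turn to Hilbert spaces. Theorem~\ref{thm2} and Corollary~\ref{cor2} give convexity under the hypotheses of the convergence theorems for the forward--backward algorithm of \cite{src}, provided that the kernel is bounded on bounded sets and $\varphi$ is, for example, coercive and bounded below. Finally, the Tseng algorithm of \cite{src} allows singular linear kernels. Theorem~\ref{thm3} describes all coercive functions on $\R^n$ that admit one. They are the sums of a convex function and an arbitrary function of separate variables, on which the kernel vanishes.

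Section~\ref{sec2} collects the definitions and the known results that we use. The theorems are stated and proved in Section~\ref{sec3}. Section~\ref{sec4} gives nonconvex examples that show the need for the hypotheses, and Section~\ref{sec5} states what remains open.

\section{Preliminaries}\label{sec2}

We write $\ball(x,r)$ for closed balls, $\ball=\ball(0,1)$, and $\dom$, $\ran$, $\gra$ for the domain, range and graph of an operator. For a proper function $\theta$, the symbol $\partial\theta$ denotes from now on the \emph{Fr\'echet subdifferential}: $\xi\in\partial\theta(x)$ means that $\theta(x)$ is finite and
\[
\theta(y)\ge\theta(x)+\langle\xi,y-x\rangle+o(\|y-x\|).
\]
It is contained in the Mordukhovich subdifferential $\partial_M\theta$ and in the Clarke subdifferential. We put $N_G=\partial I_G$, where $I_G$ is the indicator function of $G$, and
\[
\varphi_p=\varphi-\langle p,\cdot\rangle\qquad(p\in\HH).
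\]
A function is \emph{coercive} if it tends to $+\infty$ as $\|x\|\to\infty$.

\begin{definition}[\cite{acl,src}]
The pair $(F,v)$ is \emph{monotone} if \eqref{pair} holds. It is \emph{strongly monotone} if the left-hand side of \eqref{pair} is at least $\alpha\|x-y\|^2$ for some $\alpha>0$. For single-valued $A$, the pair $(A,v)$ is \emph{Lipschitz continuous} if $\|Ax-Ay\|\le L\|v(x)-v(y)\|$ for some $L>0$, and \emph{cocoercive} if $\langle Ax-Ay,v(x)-v(y)\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$.
\end{definition}

\begin{definition}
The function $\varphi$ \emph{has a well} if there are $\bar x\in\HH$ and $r>0$ such that
\begin{equation}\label{well}
\inf_{\ball(\bar x,r)}\varphi>-\infty\qquad\text{and}\qquad\varphi(\bar x)<\inf_{\|x-\bar x\|=r}\varphi(x).
\end{equation}
It is \emph{smooth-plus-convex} if it is the sum of a $C^1$ function and a proper lsc convex function.
\end{definition}

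\begin{remark}
A proper coercive function that is bounded below has a well. By compactness of spheres, so does a proper lsc function on $\R^n$ that has a strict local minimizer, or a nonempty bounded set of minimizers.
\end{remark}

We use three standard facts of nonsmooth analysis: the subdifferential variational principle, the mean value inequality, and the convexity criterion mentioned in the introduction.

\begin{lemma}[{\cite[Theorem 2.28, Corollary 3.50, Theorem 3.56]{Mord}}]\label{lem:ns}
Let $\theta$ be proper and lsc on $\HH$.
\begin{enumerate}[(a)]
\item If $\theta$ is bounded below, $\varepsilon,\lambda>0$ and $\theta(x)<\inf\theta+\varepsilon$, then there is $(y,\xi)\in\gra\partial\theta$ with $\|y-x\|<\lambda$, $\theta(y)<\inf\theta+\varepsilon$ and $\|\xi\|<\varepsilon/\lambda$.
\item Let $O$ be open and convex, and let $\langle\xi,u\rangle\le0$ for all $y\in O$ and $\xi\in\partial\theta(y)$. Then $\theta(x+tu)\le\theta(x)$ whenever $t\ge0$ and $x,x+tu\in O$.
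\item If $\partial\theta$ is monotone, then $\theta$ is convex.
\end{enumerate}
\end{lemma}

By Minty's theorem, a monotone operator $M$ is maximally monotone if and only if $\gamma\,\mathrm{Id}+M$ is onto for some, and then for every, $\gamma>0$. In that case its values are closed and convex, and its graph is sequentially closed in the strong$\times$weak topology \cite{BC}. The next two facts are due to Rockafellar and to Kenderov.

\begin{lemma}[{\cite[Theorem 1]{Rock69}, \cite[Theorem 2.30]{Phelps}}]\label{lem:mon}
Let $M$ be maximally monotone on $\HH$, and suppose that $D=\inte\dom M$ is nonempty.
\begin{enumerate}[(a)]
\item The set $D$ is convex, $\dom M\subset\overline D$, and $M$ is locally bounded at each point of $D$.
\item For all $q$ in a dense subset of $D$, the set $M(q)$ is a singleton $\{w\}$, and $w_k\to w$ whenever $q_k\to q$ and $w_k\in M(q_k)$.
\end{enumerate}
\end{lemma}

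\begin{theorem}[Mountain pass theorem {\cite[Theorem 3.2]{Sz}}]\label{thm:mp}
Let $\theta$ be smooth-plus-convex, and suppose that every sequence $(x_k)$ with $d(0,\partial\theta(x_k))\to0$ has a convergent subsequence. If $\|e-\bar x\|>r>0$ and
$\theta(e)\le\theta(\bar x)<\inf_{\|x-\bar x\|=r}\theta(x)$,
then there is $x$ with $0\in\partial\theta(x)$ and $\theta(x)>\theta(\bar x)$.
\end{theorem}

We also use Brouwer's theorem on \emph{invariance of domain}: a continuous injective mapping from an open subset of $\R^d$ into $\R^d$ is open. In particular, it is a homeomorphism onto its range. The last tool is a routine penalization argument.

\begin{lemma}\label{lem:pen}
Let $\theta$ and $\omega\ge0$ be proper and lsc on $\R^n$, let $W=\{\omega=0\}$, and let $\xi\in\partial(\theta+I_W)(x)$. Then there are $x_k\to x$ and $\xi_k\to\xi$ such that $\xi_k\in\partial(\theta+k\omega)(x_k)$ for all large $k$.
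\end{lemma}

\begin{proof}
By \cite[Proposition 8.5]{RW}, there are a closed ball $U$ centered at $x$ and a function $\chi$ of class $C^1$ near $U$ such that $\nabla\chi(x)=\xi$ and $x$ is the only minimizer of $\theta-\chi$ on $W\cap U$. Let $x_k$ minimize $\theta-\chi+k\omega$ on $U$. Then
\[
(\theta-\chi)(x_k)+k\omega(x_k)\le(\theta-\chi)(x).
\]
Since $\theta-\chi$ is bounded below on $U$, we get $\omega(x_k)\to0$. By lower semicontinuity, every cluster point of $(x_k)$ minimizes $\theta-\chi$ on $W\cap U$, so $x_k\to x$. For large $k$ the point $x_k$ is interior to $U$, and we take $\xi_k=\nabla\chi(x_k)$.
\end{proof}

\section{Main results}\label{sec3}

We work with the following assumptions.

\medskip
\noindent\textbf{Assumption 1.} The function $\varphi$ is proper and lsc, $F:\HH\rightrightarrows\HH$ satisfies $\partial\varphi(x)\subset F(x)$ for all $x$, and $v:\HH\to\HH$ is such that $(F,v)$ is monotone.

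\medskip
\noindent\textbf{Assumption 2.} The equality $\ran(\gamma F+v)=\HH$ holds for some $\gamma>0$.

\medskip
\noindent\textbf{Assumption 3.} The function $\varphi$ has a well, and it is bounded below or smooth-plus-convex.

\medskip
Assumption 1 covers the Fr\'echet, Mordukhovich and Clarke subdifferentials. It says that the operator $v\circ F^{-1}$, with graph $\{(p,v(x)):p\in F(x)\}$, is monotone. We fix a maximally monotone extension $M$ of this operator, so that
\begin{equation}\label{M}
p\in F(x)\quad\Longrightarrow\quad v(x)\in M(p).
\end{equation}
Assumption 2 is the range condition under which the transformed resolvent $v\circ(\gamma F+v)^{-1}$ of \cite{LDT} is defined everywhere. By Minty's theorem it is equivalent to $M=v\circ F^{-1}$, and it then holds for every $\gamma>0$.

Our aim is to prove the implication
\begin{equation}\label{goal}
p\in F(x)\quad\Longrightarrow\quad x\in\argmin\varphi_p.
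\end{equation}
It shows that $F$ is monotone and contained in $\partial\varphi$. Hence $F=\partial\varphi$, and $\varphi$ is convex by Lemma~\ref{lem:ns}(c). The main step is the following lemma. The cone property in its second step is of the kind familiar from epi-Lipschitz sets \cite{Rock79}.

\begin{lemma}\label{lem:key}
Let $\HH=\R^n$, let Assumption 1 hold, and let $v$ be continuous and injective. Let $p\in\R^n$ be such that $G=\argmin\varphi_p$ is nonempty. If $G$ is bounded or $M(p)\subset\ran v$, then
\[
v(G)=M(p).
\]
\end{lemma}

\begin{proof}
The set $G$ is closed, $K=M(p)$ is closed and convex, and $v(G)\subset K$ by \eqref{M}. Let $T=\spn(K-K)$ and $\ball_T=\ball\cap T$. We may assume that $T\ne\{0\}$.

\emph{Step 1: normals to $G$.} We claim that
\begin{equation}\label{normal}
\langle\nu,w-v(y)\rangle\le0\qquad\text{for all }y\in G,\ \nu\in N_G(y),\ w\in K.
\end{equation}
Lemma~\ref{lem:pen}, with $\theta=0$ and $\omega=\varphi_p-\min\varphi_p$, gives $y_k\to y$ and $\nu_k\to\nu$ with $p+\nu_k/k\in\partial\varphi(y_k)$. Thus $v(y_k)\in M(p+\nu_k/k)$. Since $w\in M(p)$, monotonicity yields $\langle\nu_k,w-v(y_k)\rangle\le0$, and \eqref{normal} follows from the continuity of $v$.

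\emph{Step 2: $G$ contains cones parallel to $T$.} Fix $x\in G$ and a point $\bar w$ of the relative interior $\ri K$. Choose $\rho>0$ with $\bar w+2\rho\ball_T\subset K$, and an open ball $O$ around $x$ on which $\|v(\cdot)-v(x)\|\le\rho$. Let $u\in\bar w-v(x)+\rho\ball_T$. For $y\in G\cap O$ we have $v(y)-v(x)\in\rho\ball_T$, so $u+v(y)\in K$. Hence \eqref{normal} gives $\langle\nu,u\rangle\le0$ for all $\nu\in N_G(y)$. By Lemma~\ref{lem:ns}(b), applied to $I_G$, we have $x+tu\in G$ whenever $t\ge0$ and $x+tu\in O$. Therefore, for small $t>0$,
\begin{equation}\label{cone}
V:=\bigl\{x+t(\bar w-v(x)+b):\ b\in T,\ \|b\|<\rho\bigr\}\subset G.
\end{equation}

\emph{Step 3: invariance of domain.} The set $V$ is open in the affine space $x+T$, and $v$ maps it continuously and injectively into $K$. Since $x+T$ and $\aff K$ have the same dimension, $v(V)$ is open in $\aff K$. So $v(V)\subset v(G)\cap\ri K$, and this intersection is nonempty. If $v(x)\in\ri K$, we may take $\bar w=v(x)$ in \eqref{cone}, and then $x\in V$. Thus $v(G)\cap\ri K$ is open in $\ri K$.

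Moreover, $v(G)$ is closed in $K$. This is clear if $G$ is bounded. If $K\subset\ran v$, it holds because $v$ is a homeomorphism onto $\ran v$. Since $\ri K$ is connected, we conclude that $\ri K\subset v(G)$, and hence that $K\subset v(G)$.
\end{proof}

To apply this lemma we need minimizers of $\varphi_p$ for every $p\in\ran F$, while Assumption 3 concerns only $p=0$. The next lemma closes this gap. It holds in any Hilbert space, under the following property:
\begin{enumerate}
\item[(P)] Let $p_k\in F(x_k)$ and $p_k\to p$. If $(v(x_k))$ is bounded, then $(x_k)$ is bounded. If $(v(x_k))$ converges, then $(x_k)$ converges.
\end{enumerate}
Its third step adapts the classical proof that the Palais--Smale condition implies coercivity \cite{CLW}.

\begin{lemma}\label{lem:glob}
Let Assumptions 1 and 3 and property {\rm(P)} hold, and let $v$ be bounded on bounded sets. Then for every $p\in\dom M$ there are $(x_k,p_k)\in\gra\partial\varphi$ such that $(x_k)$ and $(v(x_k))$ are bounded, $p_k\to p$, and $\varphi_p(x_k)\to\inf\varphi_p$.
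\end{lemma}

\begin{proof}
Put $D=\inte\dom M$ and $E=\{q\in D:\inf\varphi_q>-\infty\}$.

\emph{Step 1: $0\in D$.} Let $U=\ball(\bar x,r)$ be as in \eqref{well}. Choose $\delta>0$ such that $\varphi\ge\varphi(\bar x)+2\delta r$ on the boundary of $U$, and let $\|q\|<\delta$. Then
\begin{equation}\label{rim}
\varphi_q(x)\ge\varphi_q(\bar x)+\delta r\qquad\text{for }\|x-\bar x\|=r.
\end{equation}
Apply Lemma~\ref{lem:ns}(a) to $\varphi_q+I_U$ with $\varepsilon=1/k$ and $\lambda=1$. By \eqref{rim}, the resulting points $y_k$ are interior to $U$ for large $k$. We thus obtain
\begin{equation}\label{ps}
y_k\in U,\qquad q_k\in\partial\varphi(y_k),\qquad q_k\to q,\qquad\varphi_q(y_k)\to\inf_U\varphi_q.
\end{equation}
The sequence $(v(y_k))$ is bounded, and its weak cluster points lie in $M(q)$. So $q\in\dom M$ whenever $\|q\|<\delta$.

\emph{Step 2: $E\ne\varnothing$.} If $\varphi$ is bounded below, then $0\in E$. Otherwise $\varphi$ is smooth-plus-convex, and we choose $q$ as in Lemma~\ref{lem:mon}(b) with $\|q\|<\delta$. If $d(0,\partial\varphi_q(z_k))\to0$, then $(v(z_k))$ converges, and so does $(z_k)$ by (P). Interlacing two such sequences shows that they all have the same limit $x^*$. Taking constant sequences, we see that $x^*$ is the only possible zero of $\partial\varphi_q$. Taking the sequence \eqref{ps}, we get $\varphi_q(x^*)\le\varphi_q(\bar x)$.

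If $\varphi_q$ were unbounded below, there would be $e\notin U$ with $\varphi_q(e)\le\varphi_q(\bar x)$. By \eqref{rim} and Theorem~\ref{thm:mp}, $\partial\varphi_q$ would have a zero at which $\varphi_q>\varphi_q(\bar x)$. This is impossible, so $q\in E$.

\emph{Step 3: $E=D$.} Let $q_0\in D$. By Lemma~\ref{lem:mon}(a) and (P), there are $\rho,R>0$ with $\ball(q_0,2\rho)\subset D$ and $F^{-1}(\ball(q_0,2\rho))\subset R\ball$. Let $q\in E\cap\ball(q_0,\rho)$ and $x\in\dom\varphi$. Apply Lemma~\ref{lem:ns}(a) to $\varphi_q$ with
\[
\varepsilon=\varphi_q(x)-\inf\varphi_q+1,\qquad\lambda=\varepsilon/\rho.
\]
It gives $y\in F^{-1}(\ball(q_0,2\rho))$ with $\|x-y\|<\varepsilon/\rho$, so that $\rho\|x\|\le\rho R+\varepsilon$. Hence $\varphi_q-\rho\|\cdot\|$ is bounded below, and $\ball(q,\rho)\subset E$. For $q=q_0$ this shows that $E$ is open. Since $q_0\in\ball(q,\rho)$, it also shows that $E$ is closed in $D$. As $D$ is convex, $E=D$.

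\emph{Step 4: construction of the sequence.} Let $w\in M(p)$. Choose new constants $\rho,R>0$ with $2\rho\ball\subset D$ and $M(2\rho\ball)\subset R\ball$. Let $t=1/k$. Since $0\in D$ and $p\in\overline D$, we have $(1-t)p\in D=E$. Lemma~\ref{lem:ns}(a), with $\varepsilon=t$ and $\lambda=1/\rho$, gives $(x_k,p_k)\in\gra\partial\varphi$ such that
\begin{equation}\label{almost}
\varphi_{(1-t)p}(x_k)<\inf\varphi_{(1-t)p}+t,\qquad p_k=(1-t)p+ta_k,\qquad\|a_k\|<\rho.
\end{equation}
In particular, $p_k\to p$. Put $w_k=v(x_k)\in M(p_k)$. Choose $b_k\in\rho\ball$ with $\langle w_k,b_k\rangle=\rho\|w_k\|$, and choose $w_k'\in M(a_k+b_k)$. The monotonicity of $M$ gives
\[
\langle w_k-w,a_k-p\rangle\ge0,\qquad\langle w_k'-w_k,(1-t)(a_k-p)+b_k\rangle\ge0.
\]
Adding $1-t$ times the first inequality to the second, we obtain
\[
\rho\|w_k\|\le\langle w_k',(1-t)(a_k-p)+b_k\rangle-(1-t)\langle w,a_k-p\rangle\le(R+\|w\|)(2\rho+\|p\|).
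\]
So $(v(x_k))$ is bounded, and $(x_k)$ is bounded by (P). Finally, \eqref{almost} yields
\[
\varphi_p(x_k)\le\varphi_p(y)+\tfrac1k\bigl(1+\langle p,y-x_k\rangle\bigr)\qquad\text{for all }y\in\HH,
\]
and therefore $\varphi_p(x_k)\to\inf\varphi_p$.
\end{proof}

We can now answer the question in finite dimensions.

\begin{theorem}\label{thm1}
Let $\HH=\R^n$, let Assumption 1 hold, and let $v$ be continuous and injective. Suppose that one of the following conditions is satisfied:
\begin{enumerate}[(a)]
\item $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$, as is the case when $\dom\varphi$ is bounded;
\item Assumption 3 holds, and either $v$ is onto or Assumption 2 holds.
\end{enumerate}
Then $\varphi$ is convex and $F=\partial\varphi$.
\end{theorem}

\begin{proof}
Let $p\in F(x)$ and $G=\argmin\varphi_p$. In case (a), $G$ is nonempty and bounded.

In case (b) we have $\ran M\subset\ran v$. Let $q_k\in F(y_k)$ with $q_k\to q$ and $(v(y_k))$ bounded. The cluster points of $(v(y_k))$ lie in $M(q)$, so this sequence is contained in a compact subset of $\ran v$. Since $v^{-1}$ is continuous on $\ran v$, property (P) follows. By Lemma~\ref{lem:glob}, $\varphi_p$ has a bounded minimizing sequence, so $G$ is nonempty.

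In both cases Lemma~\ref{lem:key} gives $v(x)\in M(p)=v(G)$. As $v$ is injective, $x\in G$. This proves \eqref{goal}.
\end{proof}

For the constrained problem that motivates \cite{src}, the theorem reads as follows.

\begin{corollary}\label{cor1}
Let $f:\R^n\to\R$ be locally Lipschitz, and let $C$ be nonempty, closed and convex. Suppose that $(\partial_Mf,v)$ and $(N_C,v)$ are monotone for a continuous injective $v$. Then $f$ is convex on $C$ in each of the following cases:
\begin{enumerate}[(a)]
\item $C$ is bounded;
\item $v$ is onto, and the set of minimizers of $f$ on $C$ is nonempty and bounded;
\item $v$ is onto, $f$ is $C^1$, and $f$ has a strict local minimizer on $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the sum rule \cite[Exercise 10.10]{RW}, Assumption 1 holds for $\varphi=f+I_C$ and $F=\partial_Mf+N_C$. Apply Theorem~\ref{thm1}.
\end{proof}

Invariance of domain fails in infinite dimensions. It can be replaced by either of two conditions of the kind used in the convergence analysis of \cite{LDT,src}.

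\begin{theorem}\label{thm2}
Let Assumptions 1--3 hold in a Hilbert space $\HH$, and let $v$ be bounded on bounded sets. Suppose that one of the following conditions is satisfied:
\begin{enumerate}[(a)]
\item $x_k\to x$ whenever $p_k\in F(x_k)$, $p\in F(x)$ and $\langle p_k-p,v(x_k)-v(x)\rangle\to0$, as is the case when $(F,v)$ is strongly monotone;
\item $\varphi$ is smooth-plus-convex, $F=\partial\varphi$, and $\|x-y\|\le\ell\|v(x)-v(y)\|$ for some $\ell>0$ and all $x,y\in\HH$.
\end{enumerate}
Then $\varphi$ is convex and $F=\partial\varphi$.
\end{theorem}

\begin{proof}
(a) Let $p_k\in F(x_k)$ with $p_k\to p$ and $(v(x_k))$ bounded. The weak cluster points of $(v(x_k))$ lie in $M(p)$, so $p\in\dom M=\ran F$. The hypothesis then gives $x_k\to x$ for any $x\in F^{-1}(p)$. In particular, (P) holds. Now let $p\in F(x)$. By what we have just shown, the minimizing sequence of Lemma~\ref{lem:glob} converges to $x$. Since $\varphi_p$ is lsc, \eqref{goal} follows.

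(b) Property (P) is immediate. We claim that, for all $(y_0,q_0),(y_1,q_1)\in\gra\partial\varphi$,
\begin{equation}\label{est}
|\varphi(y_1)-\varphi(y_0)-\langle q_0,y_1-y_0\rangle|\le2\ell\,\|q_1-q_0\|\,\|v(y_1)-v(y_0)\|.
\end{equation}
We integrate along Minty's parametrization of the graph. Fix $\varepsilon>0$, and put $z_i=q_i+\varepsilon v(y_i)$ and $m=\|z_1-z_0\|$. By Assumption 2 with $\gamma=1/\varepsilon$, for each $s\in(0,1)$ there is $(y_s,q_s)\in\gra\partial\varphi$ with $q_s+\varepsilon v(y_s)=(1-s)z_0+sz_1$. Pair monotonicity gives
\[
\|q_s-q_{s'}\|^2+\varepsilon^2\|v(y_s)-v(y_{s'})\|^2\le m^2|s-s'|^2\qquad(s,s'\in[0,1]).
\]
Thus $\|q_s-q_0\|\le ms$, and $s\mapsto y_s$ is Lipschitz with constant $\ell m/\varepsilon$.

Write $\varphi=f+g$ with $f$ of class $C^1$ and $g$ convex. The gradient $\nabla f$ is bounded near the compact curve $\{y_s\}$, so the subgradients $q_s-\nabla f(y_s)\in\partial g(y_s)$ are bounded too. Hence $s\mapsto\varphi(y_s)$ is Lipschitz. For almost every $s$, both this function and $y_s$ are differentiable, and then $q_s\in\partial\varphi(y_s)$ forces $\frac{d}{ds}\varphi(y_s)=\langle q_s,\dot y_s\rangle$. The left-hand side of \eqref{est} therefore equals
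\[
\Bigl|\int_0^1\langle q_s-q_0,\dot y_s\rangle\,ds\Bigr|\le\frac{\ell m^2}{2\varepsilon}\le\ell\Bigl(\frac{\|q_1-q_0\|^2}{\varepsilon}+\varepsilon\|v(y_1)-v(y_0)\|^2\Bigr).
\]
Taking the infimum over $\varepsilon$ proves \eqref{est}.

Let $p\in F(x)$, and let $(x_k,p_k)$ be given by Lemma~\ref{lem:glob}. By \eqref{est},
\[
|\varphi_p(x_k)-\varphi_p(x)|\le2\ell\,\|p_k-p\|\,\|v(x_k)-v(x)\|\longrightarrow0.
\]
So $\varphi_p(x)=\inf\varphi_p$, which is \eqref{goal}.
\end{proof}

In the next statement, conditions (i)--(iv) come from Theorems 3.1, 3.2, 3.3(a) and 3.3(b) of \cite{src}, respectively. Condition (v) corresponds to Theorem 3.4(ii) there, when the linear kernel is onto.

\begin{corollary}\label{cor2}
Let $f:\HH\to\R$ be $C^1$, let $g$ be proper and lsc, and let $f+g$ satisfy Assumption 3. Let $A=\nabla f$ and $B\supset\partial g$. Suppose that $v$ is bounded on bounded sets, that $(A,v)$ and $(B,v)$ are monotone, and that $\ran(\gamma B+v)=\HH$ for some $\gamma>0$. Then each of the following conditions implies that $f+g$ is convex:
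\begin{enumerate}[(i)]
\item $(A,v)$ is strongly monotone and $A$ is Lipschitz continuous;
\item $(B,v)$ is strongly monotone and $(A,v)$ is Lipschitz continuous;
\item $(A,v)$ is cocoercive, and $A^{-1}$ is single-valued and continuous;
\item $(v,A)$ is cocoercive, $(A,v)$ is Lipschitz continuous, and $v^{-1}$ is single-valued and Lipschitz continuous;
\item $g$ is smooth-plus-convex, $B=\partial g$, $(A,v)$ is Lipschitz continuous, and $v^{-1}$ is single-valued and Lipschitz continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
Assumption 1 holds for $\varphi=f+g$ and $F=A+B$. In every case $(A,v)$ is Lipschitz continuous, say with constant $L$. In (iii) this follows from the Cauchy--Schwarz inequality. In (i), the same inequality gives $\alpha\|x-y\|\le L_A\|v(x)-v(y)\|$, where $L_A$ is the Lipschitz constant of $A$, and we take $L=L_A^2/\alpha$.

We check Assumption 2. By Minty's theorem, applied to $v\circ B^{-1}$, we may suppose that $\gamma L<1$. For $u\in\HH$ choose $x(u)\in(\gamma B+v)^{-1}(u)$. Since $(B,v)$ is monotone, $u\mapsto v(x(u))$ is nonexpansive. So for each $z\in\HH$ the mapping $u\mapsto z-\gamma A(x(u))$ is a contraction. Its fixed point satisfies $z\in(\gamma F+v)(x(u))$.

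In cases (i), (ii) and (iv), the pair $(F,v)$ is strongly monotone. In case (iii), we have $\langle p_k-p,v(x_k)-v(x)\rangle\ge\alpha\|Ax_k-Ax\|^2$ for $p_k\in F(x_k)$ and $p\in F(x)$. Hence Theorem~\ref{thm2}(a) applies in these four cases, and Theorem~\ref{thm2}(b) applies in case (v).
\end{proof}

It remains to consider singular linear kernels. They do allow nonconvexity, but only in variables that are decoupled from those on which the kernel acts.

\begin{theorem}\label{thm3}
Let $\varphi$ be proper, lsc and coercive on $\R^n$, let $\bar x$ be a minimizer, and put $T=\spn(\dom\varphi-\bar x)$. Suppose that $(\partial\varphi,v)$ is monotone for a linear mapping $v$, and let
\[
Y=v(T),\qquad Z=T\cap\ker v.
\]
Then $T=Y\oplus Z$, and there are proper lsc functions $\varphi_1$ on $Y$ and $\varphi_2$ on $Z$, with $\varphi_1$ convex, such that
\begin{equation}\label{split}
\varphi(\bar x+y+z)=\varphi_1(y)+\varphi_2(z)\qquad(y\in Y,\ z\in Z).
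\end{equation}
Conversely, if \eqref{split} holds with $\varphi_1$ convex for some decomposition $T=Y\oplus Z$, then every linear $v$ that is the identity on $Y$ and vanishes on $Z$ is a kernel for $\partial\varphi$.
\end{theorem}

\begin{proof}
After a translation, $\bar x=0$. Since $0\in\partial\varphi(0)$, we have $\langle\xi,v(x)\rangle\ge0$ for all $(x,\xi)\in\gra\partial\varphi$. We first use $\varphi$ as a Lyapunov function for $\dot x=-v(x)$. Let $\Theta(t,x)=\varphi(e^{-tv}x)$. The mapping $(t,x)\mapsto(t,e^{-tv}x)$ is a diffeomorphism. So the first component of any element of $\partial\Theta(t,x)$ has the form $-\langle\xi,v(e^{-tv}x)\rangle$ with $\xi\in\partial\varphi(e^{-tv}x)$, and is nonpositive. Lemma~\ref{lem:ns}(b) gives
\[
\varphi(e^{-tv}x)\le\varphi(x)\qquad(t\ge0,\ x\in\R^n).
\]
Hence $T$ is invariant under $e^{-tv}$ for $t\ge0$, and therefore under $v$. By coercivity, the orbit $\{e^{-tv}x:t\ge0\}$ is bounded for $x\in\dom\varphi$, and by linearity for all $x\in T$. If $x\in T$ and $v(x)\in Z$, then $e^{-tv}x=x-tv(x)$, so $v(x)=0$. Thus $Y\cap Z=\{0\}$. Counting dimensions, we get $T=Y\oplus Z$, and $v$ restricts to a bijection of $Y$.

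For $z\in Z$ define $\varphi^z(y)=\varphi(y+z)$ on the Euclidean space $Y$, and put
\[
F_0(y)=\bigcup_{z\in Z}\partial\varphi^z(y)\subset Y.
\]
We show that $(F_0,v|_Y)$ is monotone. Let $\eta\in\partial\varphi^z(y)$, so that $\eta\in\partial(\varphi+I_{z+Y})(y+z)$. Lemma~\ref{lem:pen}, with $\theta=\varphi$ and $\omega=d(\cdot,z+Y)^2$, gives
\[
x_k\to y+z,\qquad\eta_k\to\eta,\qquad\eta_k\in\partial\varphi(x_k)+Y^\perp.
\]
Let $(x_k',\eta_k')$ be obtained in the same way from $\eta'\in\partial\varphi^{z'}(y')$. Since $x_k,x_k'\in T$, we have $v(x_k-x_k')\in Y$, and hence $\langle\eta_k-\eta_k',v(x_k-x_k')\rangle\ge0$. In the limit, $\langle\eta-\eta',v(y-y')\rangle\ge0$.

We may assume that $Y\ne\{0\}$. If $\varphi^z$ is proper, then it is lsc and coercive, so Theorem~\ref{thm1}(b) applies to $\varphi^z$, $F_0$ and $v|_Y$. Thus $\varphi^z$ is convex and $\partial\varphi^z=F_0$. Proper lsc convex functions with the same subdifferential differ by a constant \cite[Theorem 12.25]{RW}. Comparing $\varphi^z$ with $\varphi^0$ and evaluating at $y=0$, we get
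\[
\varphi(y+z)=\varphi(y)+\varphi(z)-\varphi(0)\qquad(y\in Y).
\]
This also holds when $\varphi^z\equiv+\infty$, and it proves \eqref{split}.

For the converse, let $\xi\in\partial\varphi(\bar x+y+z)$. The orthogonal projection of $\xi$ onto $Y$ belongs to $\partial\varphi_1(y)$, so \eqref{pair} reduces to the monotonicity of $\partial\varphi_1$.
\end{proof}

\begin{remark}
(a) In Theorem~\ref{thm3}, suppose that $T=\R^n$ and $v$ is symmetric, so that $Z=Y^\perp$. Let $\partial\varphi=A+B$ with $\ran A\subset\ran v$, as required by the Tseng algorithm of \cite{src}. Its backward step $y_k\in(\gamma B+v)^{-1}(v(x_k)-\gamma Ax_k)$ produces a point at which $\partial\varphi$ meets $Y$. So the $Z$-component of $y_k-\bar x$ is a zero of $\partial\varphi_2$, already for $k=0$. The nonconvex part of the problem is left entirely to the evaluation of the resolvent.

(b) Lemma~\ref{lem:key} does not require a well. Under Assumption 1, if $v$ is a homeomorphism of $\R^n$ and \eqref{pb} has a solution, then every solution of \eqref{incl} is a global minimizer. This applies to some nonconvex functions, such as the one in Example~\ref{ex2}.
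\end{remark}

\section{Examples}\label{sec4}

Injectivity cannot be omitted from Theorem~\ref{thm1}, by the converse part of Theorem~\ref{thm3}. The examples below, in which $F=\partial\varphi$, concern the well, the range of the kernel, and its continuity.

\begin{example}[Saddle functions]
The function $\varphi(x)=x_1^2-x_2^2$ has the kernel $v(x)=(x_1,-x_2)$, and it has no well. Saddle structure is forced in the following sense. Let $\varphi\in C^1(\R^n)$ have a linear kernel $v$ with no eigenvalue on the imaginary axis. Let $E_+$ and $E_-$ be the invariant subspaces of the eigenvalues with positive and negative real part. For $p=\nabla\varphi(x)$, the function $t\mapsto\varphi_p(x+e^{-tv}d)$ is nonincreasing by \eqref{pair}. Letting $t\to\pm\infty$ for $d\in E_\pm$ shows that $\varphi$ is convex along $E_+$ and concave along $E_-$. This is the usual Lyapunov argument for the inertia theorem \cite{OS}.
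\end{example}

\begin{example}[An unbounded set of minimizers]\label{ex2}
Let $\sigma(t)=\sqrt{1+t^2}$ and $t_+=\max\{t,0\}$. On $\R^2$ define
\[
\varphi(x)=\bigl(x_1-\sigma(x_2)\bigr)_+^2,\qquad h(w)=\bigl(w_1+\sigma(w_2)\bigr)_+^2,\qquad v(x)=\bigl(x_1-2\sigma(x_2),\,-x_2\bigr).
\]
The mapping $v$ is a smooth bi-Lipschitz bijection, $h$ is convex and $C^1$, and
\[
\nabla h(v(x))=2\bigl(x_1-\sigma(x_2)\bigr)_+\bigl(1,-\sigma'(x_2)\bigr)=\nabla\varphi(x).
\]
Since $\nabla h$ is maximally monotone, Assumptions 1 and 2 hold. The set of minimizers $\{x_1\le\sigma(x_2)\}$ is not convex. So in Theorems~\ref{thm1}(b) and~\ref{thm2}(b), the existence of a minimizer cannot replace the well.
\end{example}

\begin{example}[A kernel that is not onto]
Write the points of $\R^3$ as $x=(t,y)\in\R\times\mathbb C$, and let $e_1=(1,0)$. Put
\[
s=t-|y|^2,\qquad c=\min\{1,s_+\},\qquad\kappa=(1+4|y|^2)^{-1/2},
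\]
and define
\[
\varphi(x)=t+\tfrac12(s-c)^2,\qquad v(x)=\bigl(s+(2c-1)\kappa,\ 2\kappa e^{i\pi c}y\bigr).
\]
The function $\varphi=|y|^2+s+\frac12d(s,[0,1])^2$ is $C^1$ and coercive, and $(-1,0)$ is its only minimizer. It is not convex, because $\varphi(2,y)=2+\frac12(1-|y|^2)^2$ for $|y|\le1$.

The mapping $v$ is continuous and injective. Indeed, the modulus of its second component determines $|y|$ and $\kappa$. The first component is then strictly increasing in $s$, so it determines $s$ and $c$, and hence $y$ and $t$.

To check pair monotonicity, write $\nabla\varphi(x)=e_1+q$ and $v(x)=q_1e_1+u$, where
\[
q=(s-c)(1,-2y),\qquad q_1=s-c,\qquad u=ce_1+\kappa\bigl(2c-1,\ 2e^{i\pi c}y\bigr).
\]
The point $u$ lies in the convex set $K=[0,1]e_1+\ball$. If $s>1$, then $q_1>0$ and $u=e_1+q/\|q\|$. If $s<0$, then $q_1<0$ and $u=q/\|q\|$. Otherwise $q=0$. In all cases $q\in N_K(u)$. For two points $x,x'$ we therefore have
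\[
\langle\nabla\varphi(x)-\nabla\varphi(x'),v(x)-v(x')\rangle=(q_1-q_1')^2+\langle q-q',u-u'\rangle\ge0.
\]
Thus coercivity cannot replace superlinear growth in Theorem~\ref{thm1}(a), and Assumption 3 alone does not suffice in Theorem~\ref{thm1}(b).
\end{example}

\begin{example}[A discontinuous kernel]
Let $K=[-2,2]^2$, $G=K\setminus(-1,1)^2$ and $\varphi=I_G$. For each $e\in\{\pm e_1,\pm e_2\}$, let $e'$ be its rotation by a right angle, and set
\[
v(2e+se')=2e+\tfrac s2\,e'\quad(|s|<2),\qquad v(-e+se')=2e+\tfrac{3+s}2\,e'\quad(|s|<1).
\]
Put $v(x)=x$ at all other points. Then $v$ is injective. On both displayed segments, $N_G(x)=\R_+e=N_K(v(x))$. At the outer corners $N_G=N_K$, and at the remaining points of $G$ the Fr\'echet normal cone is $\{0\}$. Hence $N_G(x)\subset N_K(v(x))$ for all $x$, and $(N_G,v)$ is monotone, although the compact set $G$ is not convex. So continuity cannot be omitted from Theorem~\ref{thm1}.
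\end{example}

\section{Conclusion}\label{sec5}

For the minimization problems covered here, a continuous injective kernel exists only when the identity is already a kernel, and a singular linear kernel can only set aside a decoupled nonconvex term. This does not affect the convergence results of \cite{LDT,LMT,src}, but it indicates where they go beyond the monotone theory: operators that are not subdifferentials, as in the examples of \cite{src}, saddle point problems, and degenerate problems such as Example~\ref{ex2}. Two questions remain open. We do not know whether Theorem~\ref{thm1} holds in infinite dimensions for kernels that are merely homeomorphisms. Nor do we know whether a well suffices, in place of Assumption 3, for lsc functions that are neither bounded below nor smooth-plus-convex.

\begin{thebibliography}{99}

\bibitem{acl} S. Adly, M. G. Cojocaru, B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, J. Optim. Theory Appl., 202(2):932--948, 2024.

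\bibitem{Ball} J. M. Ball, Strict convexity, strong ellipticity, and regularity in the calculus of variations, Math. Proc. Cambridge Philos. Soc., 87:501--513, 1980.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

\bibitem{CLW} L. \v Caklovi\'c, S. Li, M. Willem, A note on Palais--Smale condition and coercivity, Differential Integral Equations, 3:799--800, 1990.

\bibitem{CHP} R. Correa, A. Hantoute, P. P\'erez-Aros, On the Klee--Saint Raymond's characterization of convexity, SIAM J. Optim., 26(2):1312--1321, 2016.

\bibitem{CJT} R. Correa, A. Jofr\'e, L. Thibault, Characterization of lower semicontinuous convex functions, Proc. Amer. Math. Soc., 116:67--72, 1992.

\bibitem{GJK} A. Griewank, H. Th. Jongen, M. K. Kwong, The equivalence of strict convexity and injectivity of the gradient in bounded level sets, Math. Program., 51:273--278, 1991.

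\bibitem{GT} A. Guerra, R. Tione, Constancy of the index for gradient mappings, arXiv:2506.03906, 2025.

\bibitem{LDT} B. K. Le, M. N. Dao, M. Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, J. Optim. Theory Appl., 207(18), 2025.

\bibitem{LMT} B. K. Le, Z. Mazgouri, M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738, 2026.

\bibitem{src} B. K. Le, Z. Mazgouri, M. Th\'era, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974, 2026.

\bibitem{Mord} B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, 2006.

\bibitem{OS} A. Ostrowski, H. Schneider, Some theorems on the inertia of general matrices, J. Math. Anal. Appl., 4:72--84, 1962.

\bibitem{Phelps} R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

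\bibitem{Pol} R. A. Poliquin, Subgradient monotonicity and convex functions, Nonlinear Anal., 14:305--317, 1990.

\bibitem{Rock69} R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J., 16:397--407, 1969.

\bibitem{Rock79} R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\R^n$, Nonlinear Anal., 3:145--154, 1979.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{SR} J. Saint Raymond, Characterizing convex functions by variational properties, J. Nonlinear Convex Anal., 14:253--262, 2013.

\bibitem{Sz} A. Szulkin, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 3:77--109, 1986.

\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J., 1:514--517, 1935.

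\end{thebibliography}

\end{document}
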